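# Arbitrarily Weak Coupling Can Destroy the Linear Convergence of the Split Levenberg-Marquardt Method: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Levenberg-Marquardt method with splitting (LMS) of Krejić, Malaspina and Swaenen is designed for nearly separable least squares problems. Its local analysis assumes a Lipschitz Jacobian, a gradient error bound with constant $\omega$, and a bound $\sigma$ on the combined size of residual and nonlinearity. We show that if $\sigma<\omega$, then LMS converges locally R-linearly, however strong the coupling between the blocks. For every ratio $\sigma/\omega>1$ we construct problems with two scalar blocks and one arbitrarily weak coupling residual on which LMS, with zero or residual-minimizing correction, converges arbitrarily slowly to the unique global minimizer from an open set of starting points. Deleting the coupling residual restores linear convergence. In a smooth variant with unbounded iterates, the gradient norms eventually exceed any prescribed nonincreasing square-summable sequence. The lower bounds also hold for the classical method with damping at least $\sigma$ and step sizes at most one.

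## 1 Introduction

We study the local behaviour of iterative methods for

$$\min_{x\in\mathbb R^N}F(x),\qquad F(x)=\frac12\sum_{j=1}^m r_j(x)^2=\frac12\|R(x)\|^2, \tag{1}$$

where the residual may be nonzero and the stationary points need not be isolated. In applications such as network adjustment, the variables form blocks that are linked by few residuals. For such nearly separable problems, Krejić, Malaspina and Swaenen [9] replace the Levenberg-Marquardt (LM) matrix by its block diagonal part and correct the right-hand side. They state that the resulting LMS method converges linearly when, for some $\eta<1$,

$$\eta\omega>\mu_{\max}c_1+L_3\rho_{\max}+(2+c_1)\sigma. \tag{2}$$

Here $\omega$ is an error bound constant, $\sigma$ measures residual size and nonlinearity, and $L_3$ is a Lipschitz constant of the gradient. The constants $\mu_{\max}$, $c_1$ and $\rho_{\max}$ bound the damping, the relative step length and the error caused by splitting. Since $\rho_{\max}$ is small when the coupling is weak, (2) suggests that near-separability is what secures the linear rate. We ask how far this condition can be relaxed.

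The constants $\omega$ and $\sigma$ appear in several analyses of LM methods. In [2] linear convergence is obtained when $\eta\omega>(2+c_1)\sigma$. In [8] the correction of [9] is replaced by inner fixed-point iterations, under assumptions of the same kind. In [7] singular scaling is allowed, and $\sigma$ must lie below a bound that depends on $\omega$, $L_3$ and the spectrum of the Jacobian. The authors of [7] also point out that their unit-step iteration cannot be expected to converge linearly unless $\sigma$ is small. These works include vanishing damping and superlinear rates, which we do not treat.

For general descent methods, the error bound is usually combined with the hypothesis that stationary points with different values are separated [10, 11], or with $C^2$ smoothness [4, 13]. Neither is assumed in [9]. Lower bounds without an error bound are given in [3] for steepest descent, and in [14] for Gauss-Newton-type methods. The latter paper also covers the Polyak-Łojasiewicz case. To our knowledge, the critical ratio $\sigma/\omega$ has not been determined.

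We show that this ratio is one. Condition (2) requires $\sigma<\omega/2$, and with the value of $c_1$ derived in [9] it holds only in trivial cases (Remark 2.1). Theorem 1 replaces it by $\sigma<\omega$, with no restriction on the coupling or on the rank of the Jacobian.

Our main result, Theorem 2, shows that above this threshold no degree of near-separability suffices. We start from a separable problem that LMS solves at a linear rate, and add one residual with arbitrarily small influence. It leaves the stationary set unchanged, but steers the iterates around infinitely many local minimizers. This happens for the zero and the residual-minimizing corrections, which are the two tested in [9]. A chain of stationary points also appears in the slow example of Du et al. [6], where the delay comes from approaching saddles closely. Here the iterates must be kept away from the stationary set.

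Section 2 recalls the method and the assumptions. Section 3 proves linear convergence below the threshold, and Section 4 contains the construction.

The Euclidean and spectral norms are denoted by $\|\cdot\|$. We write $J$ for the Jacobian of $R$, $g=J^\top R$ for the gradient, $S=\{x:g(x)=0\}$, and $d_S(x)=\operatorname{dist}(x,S)$. An index $k$ indicates evaluation at the iterate $x^k$.

## 2 Nearly Separable Problems and the LMS Method

Given a partition of the variables, write $J^\top J=H+B$, where $H$ is the block diagonal part. The matrix $H$ is positive semidefinite, and $\|H\|,\|B\|\le\|J\|^2$. Fix $x^*\in S$ and let $\mathcal B_r$ be the closed ball of radius $r$ around it. The assumptions of [9] are the following.

**Assumption 1.** *$\|B(x)\|\le M\|J(x)^\top J(x)\|$ for all $x$.*

**Assumption 2.** *$R$ is continuously differentiable.*

**Assumption 3.** *$J$ is $L$-Lipschitz continuous.*

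**Assumption 4.** *$\omega\,d_S(x)\le\|g(x)\|$ for all $x\in\mathcal B_r$, where $\omega>0$.*

**Assumption 5.** *$\|J(x)^\top R(z)\|\le\sigma\|x-z\|$ for all $x\in\mathcal B_r$ and $z\in S\cap\mathcal B_r$, where $\sigma>0$.*

The last inequality extends a classical condition [5]. In [9] it is written with $J(x)-J(z)$ in place of $J(x)$, which is equivalent because $g(z)=0$.

The damping of LMS is computed from

$$\begin{aligned}
\hat a_0^k&=\tfrac14\ell_k^2\|H_k\|\|J_k\|\|R_k\|,\\
\hat a_1^k&=\tfrac14\ell_k^2\|J_k\|\|R_k\|+\ell_k\|H_k\|\|J_k\|^2\|R_k\|,\\
\hat a_2^k&=\|H_k\|\|J_k\|^2+\ell_k\|H_k\|\|R_k\|+\ell_k\|J_k\|^2\|R_k\|,\\
\hat a_3^k&=\|J_k\|^2+\ell_k\|R_k\|.
\end{aligned}$$

**Algorithm 1** (LMS [9]). Parameters: $b,c\in(0,1)$, a backtracking factor $\nu\in(0,1)$, and $0\le\ell_{\min}<\ell_0$. Iteration $k$:

1. Set $\mu_k=1+\frac{(1+b)^2}{1-b}\max_i\hat a_i^k$.
2. Choose $\beta_k\in\mathbb R$ with $\|\beta_kB_k\|\le b\mu_k/(\|H_k\|+\mu_k)$.
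3. Solve $(H_k+\mu_kI)d^k=(\beta_kB_k-I)g^k$.
4. Let $\bar t_k=\min\{1,1/\|I-\beta_kB_k\|\}$. Take the first $t_k$ among $\bar t_k,\nu\bar t_k,\dots$ with $F(x^k+t_kd^k)\le F_k+ct_k(g^k)^\top d^k$, and set $x^{k+1}=x^k+t_kd^k$.
5. If $t_k<\bar t_k$, set $\ell_{k+1}=2\ell_k$. Otherwise set $\ell_{k+1}$ to $\ell_k$ or to $\max\{\ell_{\min},\ell_k/2\}$.

In [9] a ratio test decides the last alternative. Our results hold for either outcome.

**Lemma 1.** *We have $\|d^k\|\le2\|g^k\|/\mu_k$. Suppose that $g$ is $L_3$-Lipschitz on $[x^k,x^k+d^k]$, and put $\hat\mu=4L_3/((1-b)(1-c))$. Then*

$$F_k-F_{k+1}\ge\frac{c(1-b)}2\,\frac{t_k}{\mu_k}\|g^k\|^2,\qquad \frac{t_k}{\mu_k}\ge\min\Big\{\frac1{2\mu_k},\frac\nu{\hat\mu}\Big\}, \tag{3}$$

*and $t_k=\bar t_k$ whenever $\mu_k\ge\hat\mu$.*

*Proof.* Since $\|I-\beta_kB_k\|\le2$, we get the bound on $d^k$ and $\bar t_k\ge1/2$. As in [9, Lemma 2], and using $\|H_k\|\le\mu_k$,

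$$(g^k)^\top d^k\le\Big(\frac{\|\beta_kB_k\|}{\mu_k}-\frac1{\|H_k\|+\mu_k}\Big)\|g^k\|^2\le-\frac{1-b}{2\mu_k}\|g^k\|^2 .$$

The test in step 4 accepts $t\le1$ if $L_3t\|d^k\|^2/2\le(1-c)|(g^k)^\top d^k|$, and hence if $t\le\mu_k/\hat\mu$. The remaining claims follow. □

**Remark 2.1.** The constant in (2) is given in [9, Lemma 11] as

$$c_1=(1+b)L_3\big(4/(\lambda_p^*)^2+1/\mu_{\min}^2\big)^{1/2},$$

where $\lambda_p^*$ is the smallest positive eigenvalue of $H(x^*)$ and $\mu_{\min}$ is a lower bound on the damping. Thus $\mu_{\max}c_1\ge L_3$. Near $x^*$ we also have $\omega d_S\le\|g\|\le L_3d_S$. So with this $c_1$, condition (2) can hold only if $F$ is constant near $x^*$.

## 3 Linear Convergence for $\sigma<\omega$

Throughout this section Assumptions 2–5 hold with $\sigma<\omega$. Let $L_2$ bound $\|J\|$ on $\mathcal B_r$, let $L_3$ be a Lipschitz constant of $g$ there, and let $F^*=F(x^*)$. Put

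$$\theta=\frac{\omega+\sigma}{2\omega}<1,\qquad\vartheta=\frac{1+\theta}2<1,$$

and fix $\bar r>0$ with $\bar r\le(1-\vartheta)r$ and $LL_2\bar r\le\omega-\sigma$.

**Lemma 2.** *For $x\in\mathcal B_r$ and $z\in S\cap\mathcal B_r$,*

$$\Big|F(x)-F(z)-\frac12\|R(x)-R(z)\|^2\Big|\le\frac\sigma2\|x-z\|^2. \tag{4}$$

*In particular, $|F(z)-F(z')|\le\frac\sigma2\|z-z'\|^2$ for $z,z'\in S\cap\mathcal B_r$.*

*Proof.* The expression inside the absolute value equals

$$R(z)^\top(R(x)-R(z))=\int_0^1(x-z)^\top J(z+t(x-z))^\top R(z)\,dt,$$

so Assumption 5 gives (4). Hence $F(z')-F(z)\ge-\frac\sigma2\|z-z'\|^2$, and the two points can be exchanged. □

The next lemma supplies the separation of stationary values that is assumed in [10, 11]. Its midpoint estimate is close to Michael's notion of a paraconvex set [12], and the subdivision is of the kind used in Morse-Sard theorems.

**Lemma 3.** *$F=F^*$ on $S\cap\mathcal B_{\bar r}$.*

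*Proof.* Let $z,z'\in S\cap\mathcal B_r$ satisfy $\|z-z'\|=2s\le\bar r$, and let $x$ be their midpoint. By Assumption 3, $R(x)$ differs from $(R(z)+R(z'))/2$ by at most $Ls^2/2$. Therefore

$$\omega d_S(x)\le\|J(x)^\top R(x)\|\le\sigma s+\tfrac12LL_2s^2\le\omega\theta s.$$

A point $z''\in S$ nearest to $x$ is thus within $\vartheta\|z-z'\|$ of both $z$ and $z'$. By the parallelogram law,

$$\|z-z''\|^2+\|z''-z'\|^2=2s^2+2d_S(x)^2\le\vartheta\|z-z'\|^2. \tag{5}$$

Now take $z\in S\cap\mathcal B_{\bar r}$. Start from the chain $(x^*,z)$ and repeatedly insert such a point into every link. After $j$ rounds the links have length at most $\vartheta^j\bar r$. All points lie within $(1+\dots+\vartheta^j)\bar r\le r$ of $x^*$, so the process can continue. By (5), the squared lengths sum to at most $\vartheta^j\bar r^2$. Lemma 2 then gives $|F(z)-F^*|\le\sigma\vartheta^j\bar r^2/2$ for every $j$. □

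**Lemma 4.** *Let $\hat r=(1-\sqrt{\sigma/\omega})\,\bar r/2$. For $x\in\mathcal B_{\hat r}$,*

$$0\le F(x)-F^*\le\frac3{2\omega}\|g(x)\|^2. \tag{6}$$

*Proof.* Points of $\mathcal B_{\bar r/2}$ have their nearest stationary points in $\mathcal B_{\bar r}$. By Lemmas 2 and 3, the function $\Psi=\sqrt{2\max\{F^*-F,0\}}$ therefore satisfies $\Psi\le\sqrt\sigma\,d_S$ on $\mathcal B_{\bar r/2}$.

Suppose that $\Psi(x)>0$, and maximize $\Psi(y)-\sqrt\omega\|y-x\|$ over $y\in\mathcal B_{\bar r/2}$. The maximum is positive. On the boundary the function is at most $\sqrt\sigma\,\bar r/2-\sqrt\omega(\bar r/2-\hat r)=0$. Hence there is an interior maximizer $y$, with $\Psi(y)>0$ and $\|\nabla\Psi(y)\|\le\sqrt\omega$. But

$$\|\nabla\Psi(y)\|=\frac{\|g(y)\|}{\Psi(y)}\ge\frac\omega{\sqrt\sigma}>\sqrt\omega .$$

This contradiction proves the first inequality.

For the second, let $\bar x\in S$ be nearest to $x$, and write $d_S=d_S(x)$ and $w=R(x)-R(\bar x)$. We have $\|w\|\le L_2d_S$, $\|w-J(x)(x-\bar x)\|\le Ld_S^2/2$ and $\|J(x)^\top w\|\le\|g(x)\|+\sigma d_S$. Thus

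$$\|w\|^2\le(\|g(x)\|+\sigma d_S)d_S+\tfrac12LL_2d_S^3 .$$

By (4) and the choice of $\bar r$, we get $F(x)-F^*\le\frac12\|g(x)\|d_S+\omega d_S^2$. Assumption 4 completes the proof. □

**Theorem 1.** *Let Assumptions 2–5 hold with $\sigma<\omega$, and fix any partition of the variables. There is a neighbourhood $\mathcal V$ of $x^*$ such that every sequence generated by Algorithm 1 from $x^0\in\mathcal V$ converges R-linearly to a local minimizer of $F$. Moreover, $\mu_k\le\bar\mu:=16\max\{\mu_0,\hat\mu\}$ and*

$$F_{k+1}-F^*\le\Big(1-\frac{c(1-b)\nu\,\omega}{6\bar\mu}\Big)(F_k-F^*). \tag{7}$$

*Proof.* Near $x^*$ we have $\omega d_S(x)\le\|g(x)\|\le(\sigma+L_2\|J(x)\|)d_S(x)$. If $J(x^*)=0$, all nearby points are therefore stationary and the claim is trivial.

Otherwise $H(x^*)\neq0$ as well, since $H$ and $J^\top J$ have the same trace. Choose $0<\tilde r\le\hat r/(1+2L_3)$ such that each of $\|J\|$ and $\|H\|$ varies by at most a factor of two on $\mathcal B_{\tilde r}$.

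We use the standard finite-length argument of Łojasiewicz, see [1]. If $x^k\in\mathcal B_{\tilde r}$, then $[x^k,x^k+d^k]\subset\mathcal B_{\hat r}$, and Lemma 1 gives

$$F_k-F_{k+1}\ge\tfrac14c(1-b)\|g^k\|\|x^{k+1}-x^k\|.$$

Together with (6), this yields

$$\|x^{k+1}-x^k\|\le C\big(\sqrt{F_k-F^*}-\sqrt{F_{k+1}-F^*}\big),\qquad C=\frac{8\sqrt{3/(2\omega)}}{c(1-b)}. \tag{8}$$

Let $\mathcal V$ consist of the points $x\in\mathcal B_{\tilde r}$ with $\|x-x^*\|+C\sqrt{F(x)-F^*}<\tilde r$. By induction and (8), sequences starting in $\mathcal V$ stay in $\mathcal B_{\tilde r}$.

Given $k$, let $j<k$ be the last iteration with backtracking, or $j=0$ if there is none. Then $\ell_k\le2\ell_j$ and $\|R_k\|\le\|R_j\|$, while $\mu_j\le\max\{\mu_0,\hat\mu\}$ by Lemma 1. Each monomial in $\hat a_i^k$ has degree at most four in $(\ell_k,\|H_k\|,\|J_k\|)$, so $\mu_k\le16\mu_j\le\bar\mu$.

Now (3) and (6) give (7). Summing (8) shows that $x^k$ converges R-linearly to a point of $\mathcal B_{\tilde r}$ with value $F^*$. By (6), this point is a local minimizer. □

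Note that the factor in (7) does not deteriorate as $\sigma$ approaches $\omega$, although the neighbourhood may shrink.

## 4 Slow Convergence under Weak Coupling

We now work in the plane, with $x=(u,v)$ and one variable in each block. Fix $0<\omega<\sigma$, a number $\varepsilon>0$, and a positive, nonincreasing, square-summable sequence $\{\tau_k\}$. Put $\lambda=\sqrt{\omega\sigma}$. Decreasing $\varepsilon$ if necessary, we assume

$$\varepsilon\le\tfrac12,\qquad\omega\le(1-\varepsilon)\lambda,\qquad\lambda\le(1-\varepsilon)\sigma. \tag{9}$$

### 4.1 The Iterations

We call a sequence *damped* if

$$x^{k+1}=x^k-\frac{t_k}{\mu_k}(I+E_k)g^k,\qquad0<t_k\le1,\quad\mu_k\ge\sigma, \tag{10}$$

where $E_k$ is diagonal whenever $J_k^\top J_k$ is diagonal, and $\|E_k\|\le3\|J_k\|^2/\mu_k$ whenever $\|J_k\|^2\le\mu_k/2$. Within these limits the parameters are arbitrary.

For $\mu_k\ge\sigma$ and $t_k\le1$, this class contains the classical LM method. It also contains the method of [8] with any number of inner iterations, as one sees by summing a geometric series.

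For LMS we have $I+E_k=(I+H_k/\mu_k)^{-1}(I-\beta_kB_k)$, so the conditions on $E_k$ hold when $|\beta_k|\le2/\mu_k$. This covers $\beta_k=0$. The other choice used in [9] minimizes the residual of the full LM system, namely

$$\|\beta(I+B_kP_k)B_kg^k-B_kP_kg^k\|,\qquad P_k=(H_k+\mu_kI)^{-1}.$$

We take $\beta_k=0$ if $B_kg^k=0$. For two scalar blocks, $\|B_kg^k\|=\|B_k\|\|g^k\|$. When $\|J_k\|^2\le\mu_k/2$, the minimizer therefore satisfies

$$|\beta_k|\le\frac{\|B_kP_kg^k\|}{\|(I+B_kP_k)B_kg^k\|}\le\frac2{\mu_k}.$$

Truncating $\beta_k$ to meet step 2 preserves this bound. Algorithm 1 has $\mu_k\ge1$, so with either correction it generates damped sequences when $\sigma\le1$. This restricts the scale of the constants but not their ratio.

### 4.2 The Problem

We first choose the spacing of the stationary points. Let $\tilde h_0=\tau_0$ and $\tilde h_{n+1}=\max\{\tau_{n+1},\tilde h_n/2\}$. Measure sequences in $\ell^1$ if $\{\tau_k\}$ is summable, and in $\ell^2$ otherwise. The sequence $\tilde h$ is nonincreasing and has finite norm, because $\tilde h_n\le\sum_{j\le n}2^{j-n}\tau_j$.

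Put $h_n=\sum_{j\ge1}\min\{\tilde h_n,\gamma_j\}$, where $\gamma_j>0$ is so small that the $j$-th summand has norm at most $2^{-j}$. Then

$$h_0\le1,\qquad h_n/2\le h_{n+1}\le h_n,\qquad\sum_n h_n^2<\infty,\qquad h_n/\tilde h_n\to\infty, \tag{11}$$

and $\{h_n\}$ is summable exactly when $\{\tau_k\}$ is. Define

$$s_n=\sum_{j<n}h_j,\qquad z_n=(s_n,0),\qquad\Sigma_n=[s_n,s_{n+1})\times\mathbb R,\qquad\mathcal D_n=\{x:\|x-z_n\|\le h_n/4\}.$$

Let $s_\infty=\lim s_n$. When it is finite, put $x^*=(s_\infty,0)$.

Next we build the coupling. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2/3]$ and to $0$ on $[3/4,\infty)$, and let $\xi(t)=t\chi(t)$. For $0<\zeta\le1/16$ and $p\in\mathbb R^2$ set

$$Q_\zeta(p)=(p_1+p_2)\,\xi(\|p\|)\,\big(1-\chi(\|p\|/(2\zeta))\big).$$

This function is smooth and supported in $4\zeta/3\le\|p\|\le3/4$. Its last factor equals one for $\|p\|\ge3\zeta/2$. The function $(p_1+p_2)\|p\|$ is homogeneous of degree two, and the $i$-th derivatives of the cutoffs are $O(\|p\|^{-i})$ uniformly in $\zeta$. Hence there is $\Lambda\ge1$, independent of $\zeta$, with $\|\nabla^2Q_\zeta\|\le\Lambda/4$ and $|\xi'|\le\Lambda/5$.

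For a positive nonincreasing sequence $\delta_n\to0$ with $\delta_0=\varepsilon/(16\Lambda)$, define

$$A_n=\frac2{\delta_n},\qquad\kappa_n=\frac{\varepsilon e^{-2A_n}}{32(A_n+1)},\qquad\zeta_n=\frac{\delta_{n+1}\kappa_{n+1}}8 .$$

By (11), we can let $\delta_n$ decrease so slowly that

$$\delta_{n+1}\ge\delta_0h_n,\qquad\kappa_{n+1}h_n/\tilde h_n\to\infty. \tag{12}$$

The coupling function is

$$q(x)=\sum_{n\ge0}\delta_nh_n^2\,Q_{\zeta_n}\Big(\frac{x-z_n}{h_n}\Big).$$

On $\Sigma_n$ only the terms $n$ and $n+1$ contribute, and none contributes if $|v|>h_n$. On $\mathcal D_n$ only the term $n$ contributes. The series and its gradient converge uniformly, so $q$ is bounded and $C^1$. Comparing two points involves at most four terms. Hence $\nabla q$ is $\varepsilon/16$-Lipschitz on the plane, and $\Lambda\delta_n$-Lipschitz on $\{u\ge s_n\}$.

Finally we build the separable part. Let $Z\subset\mathbb R$ be the closure of $\{s_n,\ s_n+\zeta_nh_n:n\ge0\}$. Both $q$ and $\nabla q$ vanish on $Z\times\{0\}$.

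Consider the function equal to $\operatorname{dist}(u,Z)$ on the intervals $[s_n,s_n+\zeta_nh_n]$ and for $u\ge s_\infty$, and equal to $-\operatorname{dist}(u,Z)$ elsewhere. It is linear near every point of $Z\setminus\{s_\infty\}$. By mollifying its corners at the midpoints of the gaps of $Z$, we obtain a 1-Lipschitz function $f'$ with the same sign. It is smooth except at $s_\infty$, and we can arrange that

$$(1-\zeta_n)\operatorname{dist}(u,Z)\le|f'(u)|\le\operatorname{dist}(u,Z)\quad\text{on }[s_n,s_{n+1}]. \tag{13}$$

A primitive $f$ satisfies

$$0<\big((1-\zeta_n)^3-\zeta_n^2\big)h_n^2/4\le f(s_n)-f(s_{n+1})\le h_n^2/4 .$$

We can thus normalize it by $f(s_n)\to0$. Then $f$ is bounded on $[0,s_\infty)$ and positive except at $s_\infty$.

With a large parameter $a$, the residuals are

$$r_i=\sqrt{\lambda(a^2+2\phi_i)},\qquad\phi_1=f(u),\quad\phi_2=v^2/2,\quad\phi_3=-q(u,v). \tag{14}$$

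Only $r_3$ couples the blocks. We have $F=\frac32\lambda a^2+\lambda\phi$, where $\phi=\phi_1+\phi_2+\phi_3$.

**Lemma 5.** *For $a$ large enough, the following statements hold.*

*i) $S=Z\times\{0\}$, and Assumptions 1–5 hold on the whole plane with the constants $M=\varepsilon$, $\omega$ and $\sigma$.*

*ii) The gradient of $\Phi=r_3^2/2$ is $\varepsilon\sigma$-Lipschitz and satisfies $\|\nabla\Phi\|\le\varepsilon\|g\|/8$.*

*iii) $J$ is bounded, and $\|J(x)\|^2\le2\lambda d_S(x)^2/a^2$.*

*iv) If $s_\infty<\infty$, then $x^*$ is the unique global minimizer. On small enough balls around it, Assumptions 4 and 5 hold with any constants $\omega'<\lambda<\sigma'$.*

*Proof.* Let $S'=Z\times\{0\}$. By (13) and the properties of $q$,

$$(1-\zeta_0)d_{S'}\le\|\nabla(\phi_1+\phi_2)\|\le d_{S'},\qquad\|\nabla q\|\le\Lambda\delta_0\,d_{S'}. \tag{15}$$

Since $\zeta_0\le\Lambda\delta_0=\varepsilon/16$, we get $\|g\|\ge\lambda(1-\varepsilon/8)d_{S'}$. This gives $S=S'$, Assumption 4 and ii).

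We have $\nabla r_i=\lambda\nabla\phi_i/r_i$, and therefore

$$J(x)^\top R(z)=\lambda\sum_{i=1}^3\frac{r_i(z)}{r_i(x)}\nabla\phi_i(x). \tag{16}$$

Each $\phi_i$ is bounded below on the plane and bounded on $S$. For $z\in S$, the ratios in (16) are thus at most $1+o(1)$, uniformly as $a\to\infty$. Since $\nabla\phi_1\perp\nabla\phi_2$, the norm of (16) is at most $\lambda(1+o(1))(1+\varepsilon/16)d_S(x)$. Assumption 5 follows from (9).

Each $\nabla\phi_i$ is 1-Lipschitz, so $\|\nabla\phi_i\|^2\le2(\phi_i-\inf\phi_i)\le a^2+2\phi_i$ for large $a$. Hence $\|\nabla r_i\|^2\le\lambda$. The locally Lipschitz map $\nabla r_i$ has, almost everywhere, the bounded derivative $(\lambda\nabla^2\phi_i-\nabla r_i\nabla r_i^\top)/r_i$. This proves Assumptions 2 and 3. The estimate in iii) follows from (15) and $r_i^2\ge\lambda a^2(1-o(1))$.

Where $\nabla q=0$ we have $B=0$. Elsewhere all $\phi_i$ are bounded, so $r_i^2=\lambda a^2(1+o(1))$, and

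$$\frac{\|B\|}{\|J^\top J\|}\le\frac{\|\nabla r_3\|^2}{\|\nabla r_1\|^2+\|\nabla r_2\|^2}\le(1+o(1))\frac{(\varepsilon/16)^2}{(1-\zeta_0)^2}\le\varepsilon .$$

If $s_\infty<\infty$, then $F$ is coercive and $\phi=f$ on $S$, so $x^*$ is its only global minimizer. On $\{u\ge s_n\}$, the bounds (15) hold with $\zeta_n,\delta_n$ in place of $\zeta_0,\delta_0$. Also, the ratios in (16) tend to one as $x,z\to x^*$. This proves iv). □

From now on $a$ is fixed as in Lemma 5, with $a^2\ge384/\delta_0$.

### 4.3 The Lower Bound

The separable part pulls an iterate on the left of $z_n$ almost radially towards $z_n$. The coupling slowly rotates it until it has passed above this point. We measure this motion with a convex function whose level curves on the left are logarithmic spirals.

On the half-plane $\Pi=\{p:p_2\ge0\}$ define

$$W_A(p)=\begin{cases}Ap_1+p_2,&p_1\ge0,\\ \varrho\,e^{-A\psi},&p=\varrho(-\sin\psi,\cos\psi),\ \ \varrho\ge0,\ \ 0\le\psi\le\pi/2.\end{cases}$$

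For $A\ge1$ we have

$$e^{-2A}\|p\|\le W_A(p)\le(A+1)\|p\|. \tag{17}$$

**Lemma 6.** *Let $0<\delta\le1/32$, $A=2/\delta$, $p\in\Pi$ and $\varrho=\|p\|>0$. Suppose that*

$$y=(|p_1|,-p_2)+\delta\Big(\varrho\,(1,1)+\frac{p_1+p_2}\varrho\,p\Big)+w,\qquad\|w\|\le\frac{\delta\varrho}4 .$$

*Then $W_A(p+\alpha y)\ge W_A(p)$ for every $\alpha\ge0$ with $p+\alpha y\in\Pi$.*

*Proof.* For $p_1\le0$, put $n_1=(-\sin\psi,\cos\psi)$ and $n_2=(\cos\psi,\sin\psi)$. On this side,

$$\nabla W_A=e^{-A\psi}(n_1+An_2),\qquad\nabla^2W_A=(1+A^2)e^{-A\psi}\varrho^{-1}n_2n_2^\top .$$

At $\psi=0$ the gradient is $(A,1)$, as on the linear piece. So $W_A$ is convex on $\Pi$ and $C^1$ away from the origin. It suffices to show that $\nabla W_A(p)^\top y\ge0$.

If $p_1\ge0$, then $(A,1)^\top y\ge-\varrho+\frac34\delta(A+1)\varrho>0$. If $p_1\le0$, then $(|p_1|,-p_2)=-\varrho n_1$, and

$$n_1^\top y\ge-\big(1+\tfrac94\delta\big)\varrho,\qquad n_2^\top y\ge\delta\varrho(\cos\psi+\sin\psi)-\tfrac14\delta\varrho\ge\tfrac34\delta\varrho .$$

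Hence $(n_1+An_2)^\top y\ge(\frac12-\frac94\delta)\varrho>0$. □

Let $\Omega$ be the set of points $x=(u,v)$ with

$$h_0/2\le u<s_\infty,\qquad0\le v\le1,\qquad W_{A_j}(x-z_j)\ge\tfrac18\varepsilon e^{-2A_j}h_j\quad\text{for all }j. \tag{18}$$

By (17), it contains the nonempty open set

$$U=\big((h_0/2,s_\infty)\times(0,1)\big)\setminus\bigcup_j\mathcal D_j .$$

**Lemma 7.** *If a damped sequence has $x^k\in\Omega\cap\Sigma_n$, then $d_S(x^k)\ge\kappa_{n+1}h_n$, and $x^{k+1}\in\Omega\cap\Sigma_{n'}$ for some $n'\le n+1$.*

*Proof.* Write $x=(u,v)$ and $x^+=(u^+,v^+)$ for the two iterates, and let

$$D=\min\{u-s_n,\,s_{n+1}-u\},\qquad\Delta=\sqrt{D^2+v^2}=\min_j\|x-z_j\|.$$

By (17) and (18), $\|x-z_j\|\ge4\kappa_jh_j\ge2\zeta_jh_j$ for all $j$. Thus the last factor of every $Q_{\zeta_j}$ in $q$ equals one near $x$. Moreover,

$$2\kappa_{n+1}h_n\le\Delta\le2,\qquad\Delta\ge d_S(x)\ge\Delta-\zeta_nh_n\ge\kappa_{n+1}h_n,$$

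which proves the first claim.

*The step.* By (9) and (10), $x^+=x+\alpha y$, where $\alpha=\lambda t_k/\mu_k\le1-\varepsilon$ and

$$y=(D,-v)+\nabla q(x)+w,\qquad w=-(f'(u)+D,\,0)-E_k\nabla\phi(x).$$

The sign of $f'$ and (13) give $|f'(u)+D|\le2\zeta_nh_n\le\delta_{n+1}\Delta/8$.

Lemma 5 iii) gives $\|J_k\|^2\le\mu_k/2$, and hence $\|E_k\|\le6\Delta^2/a^2\le\delta_0/16$. If $v\le h_n$, then $\Delta\le2h_n$, and (12) improves this to $\|E_k\|\le\delta_{n+1}/16$. Since $\|\nabla\phi(x)\|\le2\Delta$, we always have $\|w\|\le\delta_0\Delta/4$, and

$$\|w\|\le\delta_{n+1}\Delta/4\quad\text{if }v\le h_n. \tag{19}$$

In all cases, therefore,

$$\|y-(D,-v)\|\le\varepsilon\Delta/8,\qquad\|x^+-x\|\le(1-\varepsilon/2)\Delta. \tag{20}$$

*The first coordinate.* We claim that $|y_1-D|\le\varepsilon h_n/4$. If $v\le h_n$, this follows from (20). If $v>h_n$, then $\nabla q(x)=0$ and $E_k$ is diagonal, so

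$$|y_1-D|\le2\zeta_nh_n+\delta_0h_n/32\le\varepsilon h_n/4.$$

Since $D\le h_n/2$ and $\alpha\le1-\varepsilon$, we obtain $u^+\le u+h_n/2<s_{n+2}$.

If $u\le3h_0/4$, then $n=0$ and $D\ge h_0/4$, so $u^+\ge u$. Otherwise $u^+\ge u-h_0/8$. In both cases $u^+\ge h_0/2$.

*The second coordinate.* By (20), $v^+\le(1-\alpha)v+\alpha\varepsilon/4\le1$. If $v>h_n$, then $\Delta\le2v$ and $v^+\ge v(1-\alpha(1+\varepsilon/4))\ge0$.

Suppose that $v\le h_n$. With $p=x-z_j$, the $j$-th term of $q$ equals $\delta_j(p_1+p_2)h_j\xi(\|p\|/h_j)$ near $x$. Since $|\xi'|\le\Lambda/5$, its derivative in $v$ is at least

$$\delta_j\big(h_j\xi(|p_1|/h_j)-\Lambda v/2\big).$$

Because $h_{n+1}\ge h_n/2$, one of the indices $j\in\{n,n+1\}$ has $|p_1|\le2h_j/3$. For that index, $h_j\xi(|p_1|/h_j)=|p_1|\ge D$. Thus $\partial_vq(x)\ge\delta_{n+1}D-\varepsilon v/16$. Using (19) and $\Delta\le D+v$, we get

$$v^+\ge v\big(1-\alpha(1+\varepsilon/8)\big)+\tfrac34\alpha\delta_{n+1}D\ge0 .$$

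*The last condition in (18).* If $x\notin\mathcal D_j$, then (20) gives

$$\|x^+-z_j\|\ge\tfrac\varepsilon2\|x-z_j\|\ge\varepsilon h_j/8,$$

and the condition for $x^+$ follows from (17).

If $x\in\mathcal D_j$, then $j\in\{n,n+1\}$ and $v\le h_n$. With $p=x-z_j$ we have $D=|p_1|$ and $\Delta=\|p\|$, and $\nabla q(x)$ is the gradient of $\delta_j(p_1+p_2)\|p\|$. By (19) and $v^+\ge0$, Lemma 6 applies with $\delta=\delta_j$. It gives $W_{A_j}(x^+-z_j)\ge W_{A_j}(x-z_j)$. □

We can now state the main result.

**Theorem 2.** *Let $0<\omega<\sigma$ and $\varepsilon>0$, and let $\{\tau_k\}$ be positive, nonincreasing and square-summable. There exist residuals $R(u,v)=(r_1(u),r_2(v),r_3(u,v))$ and a nonempty open set $U\subset\mathbb R^2$ with the following properties.*

*i) Assumptions 1–5 hold on the whole plane with the constants $M=\varepsilon$, $\omega$ and $\sigma$. The coupling term $\Phi=r_3^2/2$ has an $\varepsilon\sigma$-Lipschitz gradient, and $\|\nabla\Phi\|\le\varepsilon\|g\|$.*

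*ii) Every damped sequence (10) with $x^0\in U$ satisfies $d_S(x^k)/\tau_k\to\infty$ and $\|g^k\|/\tau_k\to\infty$.*

*iii) If $\sum\tau_k=\infty$, then $R$ is $C^\infty$. If $\sum\tau_k<\infty$, then $F$ has a unique global minimizer $x^*$, the set $U$ contains a circular sector with vertex $x^*$, and the sequences in ii) satisfy*

$$\|x^k-x^*\|\ge\sum_{j\ge k}\tau_j\quad\text{for all large }k. \tag{21}$$

*In this case Assumptions 4 and 5 also hold on small balls around $x^*$ with constants whose ratio is arbitrarily close to one.*

*iv) Let $\sigma\le1$. Algorithm 1, with zero or residual-minimizing correction and $x^0\in U$, obeys these lower bounds. It converges to $x^*$ if $\sum\tau_k<\infty$, and is unbounded otherwise. If $r_3$ is deleted, Algorithm 1 converges R-linearly from every starting point.*

*Proof.* We use the residuals (14). Part i) is contained in Lemma 5.

Let $x^0\in U\cap\Sigma_{n_0}$. By Lemma 7, $x^k\in\Omega\cap\Sigma_{n_k}$ with $n_k\le n_0+k$, and

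$$d_S(x^k)\ge\kappa_{n_k+1}h_{n_k}\ge\kappa_{n_0+k+1}h_{n_0+k}. \tag{22}$$

Since $\tilde h_{n_0+k}\ge2^{-n_0}\tau_k$, part ii) follows from (12) and Assumption 4.

If $\sum\tau_k=\infty$, then $s_\infty=\infty$, so $f$ and $q$ are smooth. Otherwise

$$\|x^k-x^*\|\ge\sum_{j\ge k}h_{n_0+1+j},$$

and $h_{n_0+1+j}/\tau_j\to\infty$ gives (21). Since $s_\infty-s_j\ge2h_j$, every point of $\mathcal D_j$ satisfies $s_\infty-u\ge7v$. So near $x^*$ the set $U$ contains the sector $0<s_\infty-u<7v$. The rest of iii) is Lemma 5 iv).

We turn to iv). By Section 4.1, Algorithm 1 generates a damped sequence. With or without $r_3$, the gradient is globally Lipschitz, $J$ is bounded, and $a\sqrt\lambda\le\|R_k\|\le\|R_0\|$. By Lemma 1, $\ell_k$ is doubled only if $\ell_k\|R_k\|\le\mu_k<\hat\mu$. Hence $\ell_k$ and $\mu_k$ are bounded, $t_k/\mu_k$ is bounded away from zero, and (3) gives $g^k\to0$.

For the coupled problem, it follows that $d_S(x^k)\to0$. Thus $v^k\to0$, and $n_k\to\infty$ by (22). This means that $u^k\to s_\infty$.

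Without $r_3$, the iteration reads

$$u^{k+1}=u^k-\alpha_k'f'(u^k),\qquad v^{k+1}=(1-\alpha_k'')v^k,$$

where $\alpha_k',\alpha_k''\in(0,1)$ are bounded away from zero. Since $|f'|\le\operatorname{dist}(\cdot,Z)$, the sequence $u^k$ is constant or moves monotonically within one component of $\mathbb R\setminus Z$. In the latter case it converges to an endpoint $\bar u$. Near that endpoint, within the component, $f'(u)=u-\bar u$. Both coordinates therefore converge linearly. □

**Remark 4.1.** The bound (21) can be made to exceed any sequence $e_k\to0$. Choose integers $1\le k_1<k_2<\dots$ with $e_k\le2^{-j}$ for $k\ge k_j$, and put

$$\tau_k=\sum_{j:\,k<2k_j}2^{1-j}/k_j.$$

This sequence is nonincreasing and summable. For $k_{j-1}\le k<k_j$ its tail is at least $2^{1-j}\ge e_k$.

**Remark 4.2.** The summability conditions in Theorem 2 match upper bounds. If $g$ is Lipschitz and $\mu_k$ is bounded, (3) gives $\sum\|g^k\|^2<\infty$ without Assumptions 4 and 5. Hence $\min_{j\le k}\|g^j\|$ is nonincreasing and square-summable, and ii) shows that these assumptions do not improve this rate when $\sigma>\omega$.

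For bounded sequences, weak coupling forces summability. Let $F=f_1(u)+f_2(v)+\Phi$, where the $f_i'$ are $\sigma$-Lipschitz and $\|\nabla\Phi\|\le\|g\|/8$. Consider (10) with $\|E_k\|\le1/8$, and put $\alpha_k=t_k/\mu_k$. Our examples meet these conditions. Define

$$G(u,v)=\int_0^u\operatorname{sign}f_1'+\int_0^v\operatorname{sign}f_2' .$$

The move $-\alpha_k(f_1',f_2')$ crosses no zero of either derivative, so it lowers $G$ by at least $\frac78\alpha_k\|g^k\|$. The rest of the step has norm at most $\alpha_k\|g^k\|/4$, and $G$ is $\sqrt2$-Lipschitz. Thus $G$ decreases by at least $\alpha_k\|g^k\|/2$, and bounded sequences satisfy $\sum\alpha_k\|g^k\|<\infty$.

**Remark 4.3.** In the summable case, $R$ is smooth except on the line $u=s_\infty$. Some loss of smoothness at $x^*$ is unavoidable. If $F$ is $C^2$ near $x^*$, the midpoint in Lemma 3 satisfies $\|g(x)\|=o(s)$ as $z,z'\to x^*$. The same proof then shows that $F$ is locally constant on $S$ for any $\sigma$. Hence $|F-F^*|\le L_3\|g\|^2/(2\omega^2)$ near $x^*$, in agreement with [4]. By (3), an LMS sequence that converges to $x^*$ with bounded damping then does so R-linearly.

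## 5 Conclusions

Under the assumptions of [9], the guarantee of local linear convergence for LMS ends at the ratio $\sigma/\omega=1$. Below it, the method converges R-linearly for every partition and every admissible correction. Above it, one arbitrarily weak coupling residual can make the convergence arbitrarily slow, for both corrections tested in [9]. This can happen even when the best constants on $\mathcal B_r$ have a ratio tending to one as $r\to0$.

We have not decided the case in which $\sigma=\omega$ holds exactly on a fixed ball. Our lower bounds also do not cover damping below $\sigma$, or the much larger coefficients $\beta_k$ that step 2 permits when $B_k$ is small.
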